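# A log-Sobolev inequality for the Poisson process under stretching of the space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We differentiate local functionals of a unit-intensity Poisson process in a half-space of $\mathbb R^d$ along vector fields $v$ that vanish at distance one or more from the half-space and are normed by $\|\nabla v\|_{H^s}$, where $s\ge0$ and $s>d/2-1$. For this gradient the Poincaré inequality always holds, and the log-Sobolev inequality holds if and only if $s\le d/2$. For $d\ge3$ we deduce the same statements in the whole space, for a Dirichlet form given by a regularized Coulomb kernel.

**Keywords:** Poisson process, entropy, log-Sobolev inequality, martingale, time stretching, trimmed regions.

## 1 Introduction

On a probability space equipped with a gradient $D$, the *log-Sobolev inequality* is the bound
$$
\operatorname{Ent}F^2:=\mathbf E F^2\log F^2-\mathbf EF^2\log \mathbf EF^2\le C\,\mathbf E|DF|^2 .
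$$
It implies the *Poincaré inequality* $\operatorname{Var}F\le C\,\mathbf E|DF|^2$.

For a Poisson process on $\mathbb R^d$, neither of the two usual gradients satisfies the log-Sobolev inequality. The difference operator, which adds a point, admits only modified versions [2, 15], and the associated semigroup is hypercontractive only on restricted classes of functions [11]. The intrinsic gradient of [1] moves the points independently of each other. It fails even the Poincaré inequality, as slowly varying linear statistics show.

The half-line is an exception. Kulik and Tymoshkevych [9, Example 2] derive from a martingale bound for the entropy a true log-Sobolev inequality for the *time-stretching* gradient of Carlen and Pardoux [5], which moves all jump times by one deformation of the time axis. In terms of the independent gaps between the jumps, this calculus has a product structure closely related to that of the Wiener space; see Privault [13]. We ask whether the inequality survives in $\mathbb R^d$, where there are no such gaps, and how smooth the deformations may be required to be.

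Let $\eta$ be a Poisson process on $\mathbb R^d$, $d\ge1$, with unit intensity. For an open set $O$, let $\mathcal S(O)$ be the class of bounded functionals $F$ such that:

* $F(\eta)$ depends only on the restriction of $\eta$ to some compact set $S\subset O$;
* for every $n$, the function $(x^1,\dots,x^n)\mapsto F(\delta_{x^1}+\dots+\delta_{x^n})$ is $C^1$ on $(\mathbb R^d)^n$;
* the gradients $\nabla_xF(\eta)$ with respect to the points $x\in\eta$ are bounded by a polynomial in $\eta(S)$.

The derivative of $F$ along a vector field $v$ is
$$\partial_vF(\eta)=\sum_{x\in\eta}\nabla_xF(\eta)\cdot v(x).$$
Put $X=\{x:x_d>0\}$. For $F\in\mathcal S(X)$ and $s\ge0$, define the length of the *space-stretching gradient* by
$$
|DF|_s=\sup\big\{\partial_vF:\ v\in C^\infty(\mathbb R^d;\mathbb R^d),\ v=0\text{ on }\{x_d\le-1\},\ \|v\|_s\le1\big\},
$$
$$
\|v\|_s^2=\|\nabla v\|^2_{H^s}=(2\pi)^{-d}\int(1+|\xi|^2)^s\,|\widehat{\nabla v}(\xi)|^2\,d\xi .
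$$
The vanishing condition excludes translations, which would have norm zero. By the Sobolev embedding, $|DF|_s$ is finite when $s>d/2-1$. For $d=1$ and $s=0$, it is the length of the time-stretching gradient for a process started at time $-1$. It decreases in $s$, so a larger $s$ means a stronger inequality.

We prove that, for $s\ge0$ with $s>d/2-1$, the Poincaré inequality always holds on $\mathcal S(X)$, and the log-Sobolev inequality holds exactly when $s\le d/2$ (Theorem 1). In particular, on the half-line the exponent can be raised from $0$ to $1/2$, and no further. For $d\ge3$ there is a version in the whole space (Theorem 2). We do not compute the constants.

To see where the threshold comes from, consider two points at a small distance $r$. A field of unit norm can separate them with squared speed of order $r^2\log(1/r)$ if $s=d/2$, but only $r^2$ if $s>d/2$. The first quantity is the order of the one-dimensional log-Sobolev weight of [9, Theorem 3] for the law of $r$. The difficulty is to treat arbitrarily many points, with a constant that does not depend on the volume.

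The closest multidimensional construction that we know is Privault's [14]. There a gradient in a ball is defined through a kernel that inverts the divergence and respects an ordering of the space, and it is used for normal approximation. Our field $V$ below is a smoothed kernel of that kind. Log-Sobolev inequalities on configuration spaces are known for certain images of lattice Gibbs measures [7]. We have not found either inequality of Theorem 1 in the literature, apart from the case $d=1$, $s=0$.

As in [4, 9], we start from a martingale. In Section 1.1 we reveal $\eta$ along a family of trimmed regions, namely half-spaces, and express the entropy through a stochastic intensity. In Section 2 we bound this intensity, first away from the revealed points and then near them. Section 3 combines the two bounds, and Section 4 treats the whole space.

### 1.1 A martingale identity for the entropy

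Fix $f\in\mathcal S(X)$ with $\inf f>0$ and $\mathbf Ef=1$. Let $S$ be its compact set, and put $\mathbf E_fG=\mathbf E[fG]$. Unless stated otherwise, constants $C$ depend only on $d$.

Write $x=(x_1,x')$ and regard $x_1$ as time. Almost surely, the points of $\eta$ have distinct times. Let $\eta^x$ be the restriction of $\eta$ to $\{y:y_1<x_1\}$, and let $\mathbf E^x$ denote integration over the rest of $\eta$. Put
$$
m_0(x)=\mathbf E^xf(\eta),\qquad m_1(x)=\mathbf E^xf(\eta+\delta_x),\qquad \lambda(x)=\frac{m_1(x)}{m_0(x)} .
$$
The function $m_0$ does not depend on $x'$. The function $\lambda$ is bounded, bounded away from zero, $C^1$ in $x'$, and equal to $1$ outside $S$.

Recall the Mecke formula $\mathbf E\sum_{x\in\eta}h(x,\eta)=\mathbf E\int h(x,\eta+\delta_x)\,dx$. If $u(x)\ge0$ is *predictable*, that is, a function of $(x,\eta^x)$, it gives
$$
\mathbf E_f\sum_{x\in\eta}u(x)=\mathbf E\int m_1u\,dx=\mathbf E_f\int\lambda u\,dx. \tag{1}
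$$
Thus $\lambda$ is the stochastic intensity of $\eta$ under $f\,d\mathbf P$.

By the Clark–Ocone formula [10, Theorem 3.1],
$$
M_t:=\mathbf E\big[f\,\big|\,\eta|_{\{y_1\le t\}}\big]=1+\int_{x_1\le t}(m_1-m_0)(x)\,\big(\eta(dx)-dx\big).
$$
This martingale jumps from $m_0(x)$ to $m_1(x)$ at each $x\in\eta$. The isometry and the Itô formula for $M\log M$ give the known identities (cf. [15] and the proof of [9, Theorem 1])
$$
\operatorname{Var}f=\mathbf E\int(m_1-m_0)^2dx,\qquad 
\operatorname{Ent}f=\mathbf E_f\int\Phi(\lambda)\,dx, \tag{2}
$$
where $\Phi(u)=u\log u-u+1$.

We also need an integration by parts. Let $\Pi$ be one of the half-spaces $\{y_1<t\}$, $\{y_1>t\}$, with outer normal $\nu$, and let $\mathbf E_\Pi$ denote integration over $\eta|_\Pi$. Put $\Delta_yG=G(\eta+\delta_y)-G(\eta)$. For $G\in\mathcal S(\mathbb R^d)$, the function $y\mapsto\mathbf E_\Pi\Delta_yG$ is $C^1$ with compact support. Hence, for every smooth $v$, the Mecke formula and the divergence theorem give
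$$
\mathbf E_\Pi\sum_{y\in\eta\cap\Pi}\nabla_yG\cdot v(y)=-\int_\Pi(\mathbf E_\Pi\Delta_yG)\operatorname{div}v\,dy+\int_{\partial\Pi}(\mathbf E_\Pi\Delta_yG)\,v\cdot\nu\,dy'. \tag{3}
$$
For $d=1$, integration in primed variables means evaluation, and the gradient $\nabla'$ in these variables is zero.

## 2 Stretching fields on $\mathbb R^d$ and associated bounds for the intensity

Let $\varphi$ be the probability density on $\mathbb R^{d-1}$ proportional to $\exp(-1/(1-4|z'|^2))\,1_{|z'|<1/2}$. We use three kinds of deformations: a sideways shift of one point, a push of the unrevealed points into the future, and a dilation.

**Lemma 1.** *There exist smooth vector fields $A^2,\dots,A^d,V,Z$ on $\mathbb R^d$ with the following properties.*

(a) *$A^i$ is supported in $\{|z|<1\}$, $\operatorname{div}A^i=0$, $A^i(0)=e_i$, and $A^i_1=0$ on $\{z_1=0\}$.*

(b) *$\operatorname{div}V=0$ on $\{z_1>0\}$, $V_1(0,z')=\varphi(z')$, and $V=0$ on $\{z_1\le0,\ |z|\ge1\}$.*

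(c) *$Z(0)=0$, $Z_1=0$ on $\{z_1=0\}$, and $Z(rz)=r^{1-d}Z(z)$ for $|z|\ge1$, $r\ge1$. The function $\kappa=\operatorname{div}Z$ is radial, nonnegative, supported in the unit ball, and at least $1$ on $\{|z|\le1/4\}$.*

(d) *Put $Z^\sharp=Z$ if $d\ge2$ and $Z^\sharp=Z+1$ if $d=1$. Each field $\Psi$ in the list $\mathcal L=\{A^2,\dots,A^d,V,Z^\sharp\}$ vanishes on $\{z_d\le-1\}$ and satisfies $|\widehat{\nabla\Psi}(\xi)|\le C_N(1+|\xi|)^{-N}$ for all $N$.*

*Proof.* Take $A^i=\partial_1(z_1\chi)e_i-\partial_i(z_1\chi)e_1$, where $\chi$ is smooth, supported in $\{|z|<1\}$, and equal to $1$ near $0$.

Let $c=(0,\dots,0,1/2)\in\mathbb R^{d-1}$; it is absent if $d=1$. The field
$$B(z)=1_{z_1>0}\,z_1^{-d}\varphi(z'/z_1-c)\,z$$
is homogeneous of degree $1-d$, and away from $0$ it is smooth and divergence free. Put $V(z)=\chi_1(z_1)B(z+(1,c))$, where $\chi_1$ is smooth, equals $0$ on $(-\infty,-1/4]$, and equals $1$ on $[0,\infty)$. On the support of $V$ we have $z_1\ge-1/4$ and $z'=z_1c+(1+z_1)u$ with $|u|\le1/2$. Hence $z_d\ge-1/2$ there, and $|z'|\le1/2$ if $z_1\le0$. This gives (b) and the vanishing of $V$ in (d).

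Write $z=r\theta$ with $|\theta|=1$. Take a smooth nondecreasing $q$ with $q(r)=r^d$ for $r\le1/4$ and $q(r)=1$ for $r\ge1/2$. The field $Z^0=q(r)r^{1-d}\theta$ satisfies (c), with $\kappa=r^{1-d}q'(r)$. For $d=1$ put $Z=Z^0$.

For $d\ge2$ we redirect the flux of $Z^0$. Choose a smooth function $\omega$ on the unit sphere that has mean $1$, is even in $\theta_1$, and vanishes for $\theta_d\le0$. Let $p$ solve $\Delta_\theta p=\omega-1$ on the sphere; it is also even in $\theta_1$. With a smooth $\beta$ equal to $0$ for $r\le1/2$ and to $1$ for $r\ge1$, put
$$
Z=Z^0+\beta(r)r^{1-d}(\omega(\theta)-1)\theta-\beta'(r)r^{2-d}\nabla_\theta p(\theta).
$$
The added field is divergence free and tangent to $\{z_1=0\}$, and $Z=r^{1-d}\omega(\theta)\theta$ for $r\ge1$. This gives (c) and the vanishing of $Z^\sharp$ in (d).

After a translation, each $\Psi\in\mathcal L$ coincides outside a ball with a field $\Psi^0$ that is homogeneous of degree $1-d$ and smooth away from $0$. The Fourier transform of the distribution $\nabla\Psi^0$ is homogeneous of degree $0$ and smooth away from $0$, hence bounded. Since $\Psi-\Psi^0\in L_1$, the function $\widehat{\nabla\Psi}$ is bounded for $|\xi|\le1$. It decays rapidly because all derivatives of $\Psi$ of order at least $2$ are integrable. ∎

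For $j\ge1$ put
$$\ell_j=2^{-j},\qquad \Psi_{x,j}(y)=\ell_j\Psi\big((y-x)/\ell_j\big).$$
If $\Psi\in\mathcal L$ and $x_d>-1/2$, then $\Psi_{x,j}$ vanishes on $\{y_d\le-1\}$. Let $\mathcal Q_j$ be a lattice partition of $\mathbb R^d$ into cubes of diameter $\ell_j/4$. With the convention $\sup\varnothing=0$, define
$$
\gamma_{j,Q}=\max_{\Psi\in\mathcal L}\ \sup_{x\in Q,\ x_d>-1/2}|\partial_{\Psi_{x,j}}f|,\qquad
\Gamma_j=\sum_{Q\in\mathcal Q_j}\gamma_{j,Q}^2,\qquad I_j=\mathbf E\,\frac{\Gamma_j}{f}.
$$
The next lemma is an almost-orthogonality estimate of a standard type (cf. [8]).

**Lemma 2.** *We have $\sum_{j\ge1}\Gamma_j\le C|Df|_{d/2}^2$. For every $j\ge1$ and $s\ge0$, we also have $\Gamma_j\le C_{d,j,s}|Df|_s^2$.*

*Proof.* Fix $\Psi\in\mathcal L$ and consider a finite sum $v=\sum_{j,Q}c_{j,Q}\Psi_{x_{j,Q},j}$ with $x_{j,Q}\in Q\cap\{x_d>-1/2\}$. Put
$$T_j(\xi)=\sum_Qc_{j,Q}e^{-ix_{j,Q}\cdot\xi},\qquad w_j(\xi)=\ell_j^d(1+\ell_j^2|\xi|^2)^{-N},$$
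where $N\ge d$. By Lemma 1(d) and the Cauchy inequality,
$$
|\widehat{\nabla v}|^2\le C_N\Big(\sum_jw_j\Big)\sum_jw_j|T_j|^2 .
$$
Summing separately over $\ell_j|\xi|\le1$ and $\ell_j|\xi|>1$, we get $\sum_jw_j\le C_N(1+|\xi|)^{-d}$. The Fourier transform $h$ of $(1+|\xi|^2)^{-N}$ is bounded and rapidly decreasing, and there is one point $x_{j,Q}$ per cube. Therefore
$$
\int w_j|T_j|^2d\xi=\sum_{Q,Q'}c_{j,Q}c_{j,Q'}\,h\Big(\frac{x_{j,Q}-x_{j,Q'}}{\ell_j}\Big)\le C_N\sum_Qc_{j,Q}^2 .
$$
With $N=d$ this gives $\|v\|_{d/2}^2\le C\sum c_{j,Q}^2$. If only one $j$ occurs, take $N\ge\max(d,s)$. Then $(1+|\xi|^2)^sw_j$ is bounded, so $\|v\|_s^2\le C_{d,j,s}\sum c_{j,Q}^2$.

Now fix $\eta$ and choose $c_{j,Q}=\partial_{\Psi_{x_{j,Q},j}}f(\eta)$. Then $\sum c_{j,Q}^2=\partial_vf\le|Df|_s\|v\|_s$. Both claims follow on taking the supremum over the points and over the finite families of cubes. ∎

Denote by $\rho(x)$ the distance from $x$ to the nearest point of $\eta^x$, and put
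$$P_jG(x)=\int G(x_1,x'+\ell_jz')\varphi(z')\,dz'.$$
Our first bound applies away from the revealed points.

**Proposition 1.** *For every $j\ge1$,*
$$
\mathbf E_f\int_{\rho>\ell_j}\Big(\ell_j^2\,\frac{|\nabla'\lambda|^2}{\lambda}+\ell_j^d\,(P_j\lambda-1)^2\Big)dx\le CI_j .
$$

*Proof.* Suppose that $\rho(x)>\ell_j$. Then the fields $A^i_{x,j}$ and $V_{x,j}$ vanish at all points of $\eta^x$. We use (3) with $\Pi=\{y_1>x_1\}$.

For $v=A^i_{x,j}$ and $G=f(\cdot+\delta_x)$, the right-hand side of (3) is zero. Only the motion of $x$ remains:
$$\mathbf E^x\big[(\partial_vf)(\eta+\delta_x)\big]=\ell_j\,\partial_{x_i}m_1(x).$$
By the Cauchy inequality,
$$
\ell_j^2\,m_0\frac{(\partial_{x_i}\lambda)^2}{\lambda}=\ell_j^2\frac{(\partial_{x_i}m_1)^2}{m_1}\le\mathbf E^x\Big[\frac{(\partial_vf)^2}{f}(\eta+\delta_x)\Big].
$$
The left-hand side vanishes outside $S$. Integrating and applying the Mecke formula, we obtain
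$$
\mathbf E_f\int_{\rho>\ell_j}\ell_j^2\frac{(\partial_{x_i}\lambda)^2}{\lambda}\,dx\le\mathbf E\,\frac1f\sum_{x\in\eta\cap S,\ \rho(x)>\ell_j}(\partial_{A^i_{x,j}}f)^2 .
$$
Any two points in this sum are more than $\ell_j$ apart, because one of them precedes the other. Each cube of $\mathcal Q_j$ thus contains at most one of them, and the right-hand side is at most $I_j$.

For $v=V_{x,j}$ and $G=f$, only the boundary term of (3) remains:
$$\mathbf E^x\partial_vf=-\ell_j^d\,m_0(x)\big(P_j\lambda(x)-1\big).$$
Hence $\ell_j^dm_0(P_j\lambda-1)^2\le\ell_j^{-d}\,\mathbf E^x[(\partial_vf)^2/f]$. The left-hand side vanishes for $x_d\le-1/2$. We integrate over the remaining $x$, cube by cube, and take the expectation. The result is again at most $I_j$. ∎

Near the revealed points this argument is not enough, and those points have to be moved as well. We prove a Hardy-type inequality for the function
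$$
\vartheta(u)=\frac{(u-1)^2}{u+9}=u-11+\frac{100}{u+9},\qquad u\ge0 .
$$
It plays the role that a Lyapunov condition plays in [6]. Applying it to $\vartheta(\lambda)$ rather than to $f$ avoids an error proportional to the volume of $S$.

The function $\vartheta$ is convex. Put $a(u)=\vartheta'(u)$ and $b(u)=\vartheta(u)-u\vartheta'(u)$. Then $-1/4<a<1$, the function $b$ is bounded, and $a(1)=b(1)=0$. Comparing orders at $u=1$ and at infinity gives the first of the bounds
$$
u\,a(u)^2+b(u)^2\le C\vartheta(u),\qquad u\le11+\vartheta(u), \tag{4}
$$
and the second is immediate. Moreover, for all $u,w\ge0$,
$$
-a(u)(w-1)\le\tfrac12\vartheta(w)+10\,a(u)^2,\qquad |b(u)(w-1)|\le C\big(\vartheta(u)+\vartheta(w)\big). \tag{5}
$$
For $w\ge11$, this follows from $w-1\le2\vartheta(w)$. For $w\le11$, it follows from $(w-1)^2\le20\,\vartheta(w)$, the Young inequality, and (4).

Let $\kappa_j(z)=\kappa(z/\ell_j)$ and $U_j(x)=\sum_{y\in\eta^x}\kappa_j(y-x)$. For a set $J$ of indices, put
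$$
U_J=\sum_{j\in J}U_j,\quad I_J=\sum_{j\in J}I_j,\quad H=\mathbf E_f\int\vartheta(\lambda)\,dx,\quad W_J=\mathbf E_f\int\vartheta(\lambda)U_J\,dx .
$$
Both $H$ and $W_J$ are finite. Indeed, $f\vartheta(\lambda)$ is bounded and vanishes outside $S$, and $\alpha_j:=\int\kappa_j\le C\ell_j^d$.

**Proposition 2.** *There is an integer $k=k(d)\ge1$ such that, both for $J=\{k\}$ and for $J=\{k,k+1,\dots\}$,*
$$W_J\le\tfrac12H+CI_J .$$

*Proof.* We choose $k$ at the end; until then the constants do not depend on it. Write $a_x=a(\lambda(x))$ and $b_x=b(\lambda(x))$, and consider the random signed measure
$$\sigma(dx)=a_x\,\eta(dx)+b_x\,dx,$$
which is carried by $S$. By (1) and (4),
$$
\mathbf E_f\sum_{x\in\eta}a_x^2+\mathbf E_f\int b_x^2\,dx\le CH,\qquad \mathbf E_f\sum_{x\in\eta}a_x^2\,U_J(x)\le CW_J. \tag{6}
$$

*Step 1: one scale.* Fix $j$ and $x$, and let $v=Z_{x,j}$. This field fixes $x$ and is tangent to $\{y_1=x_1\}$, so (3) has no boundary term on either side of this hyperplane.

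Regard $m_0(x)$, $m_1(x)$ and $\Theta=m_0\vartheta(m_1/m_0)$ as functions of $\eta^x$. Formula (3) on $\{y_1<x_1\}$, the Mecke formula, and the chain rule give
$$
\mathbf E\big[\Theta\,(U_j(x)-\alpha_j/2)\big]=-\mathbf E\,\partial_v\Theta=-\mathbf E\big[a_x\,\partial_vm_1+b_x\,\partial_vm_0\big]. \tag{7}
$$
For $y_1>x_1$, conditioning on $\eta^y$ shows that $\mathbf E^x\Delta_yf=\mathbf E^x[f\,(\lambda(y)-1)]$. The same holds with both integrands evaluated at $\eta+\delta_x$. Put
$$R_j(x)=\int_{y_1>x_1}\kappa_j(y-x)\big(\lambda(y)-1\big)\,dy .$$
Then (3) on $\{y_1>x_1\}$ yields
$$
\partial_vm_0=\mathbf E^x\big[\partial_vf+fR_j(x)\big],\qquad 
\partial_vm_1=\mathbf E^x\big[\big(\partial_vf+fR_j(x)\big)(\eta+\delta_x)\big].
$$
We substitute this into (7), integrate in $x$, and apply the Mecke formula to the term with $a_x$:
$$
W_{\{j\}}-\frac{\alpha_j}2H=-\mathbf E\int\partial_{Z_{x,j}}f\,\sigma(dx)-\mathbf E_f\int R_j\,d\sigma. \tag{8}
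$$

We may replace $Z$ by $Z^\sharp$ in (8). This needs proof only for $d=1$. By stationarity of $\eta$, the number $H$ does not change when $f$ is composed with a shift of all points by $t$. We differentiate at $t=0$, which is justified by dominated convergence. With $\partial_{\mathbf 1}$ denoting the derivative along the constant field $1$, we get
$$
0=\mathbf E\int\Big(a_x\,\mathbf E^x[(\partial_{\mathbf 1}f)(\eta+\delta_x)]+b_x\,\mathbf E^x[\partial_{\mathbf 1}f]\Big)dx=\mathbf E\int\partial_{\mathbf 1}f\,\sigma(dx),
$$
as required.

Since $\kappa_j$ is even and nonnegative, (5) gives
$$
-\int R_j\,d\sigma\le\frac12\int\vartheta(\lambda)U_j\,dy+10\,\alpha_j\sum_{x\in\eta}a_x^2+C\alpha_j\int\vartheta(\lambda)\,dy .
$$
The $\mathbf E_f$-expectation of the first term is $W_{\{j\}}/2$, and we move it to the left-hand side of (8). Using (6) and summing over $j\in J$, we obtain
$$
W_J\le C2^{-kd}H+2\,\mathbf E\sum_{j\in J}\int\big|\partial_{Z^\sharp_{x,j}}f\big|\,|\sigma|(dx). \tag{9}
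$$

*Step 2: summation over the scales.* Put $\Gamma_J=\sum_{j\in J}\Gamma_j$. By the Cauchy inequality, the absolutely continuous part of $\sigma$ contributes to the sum in (9) at most
$$
\sum_{j\in J}\sum_{Q\in\mathcal Q_j}\gamma_{j,Q}\int_Q|b_x|\,dx\le\Gamma_J^{1/2}\Big(\int b_x^2\,dx\Big)^{1/2}, \tag{10}
$$
because $\sum_j\ell_j^d\le1$.

For the atoms we use a version of Onsager's smearing of point charges [12]. Given $x\in\eta$, let $n(x)$ be the least $n\ge k+2$ such that all other points of $\eta$ are at distance greater than $\ell_n$ from $x$. By Lemma 1(c), at every point of $\eta$, including $x$,
$$Z^\sharp_{x,j}=2^{-(j-n(x))d}\,Z^\sharp_{x,n(x)},\qquad j\ge n(x).$$
At the price of a factor $2$, we may therefore keep only the terms with $j\le n(x)$.

Put $U_j^*(x)=\sum_{y\in\eta,\,y\ne x}\kappa_j(y-x)$ and $U_J^*=\sum_{j\in J}U_j^*$. If $k+2\le j<n(x)$, then another point lies within distance $\ell_{j-2}/4$ of $x$, so $U^*_{j-2}(x)\ge1$. Consequently, for both choices of $J$,
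$$\#\{j\in J:j\le n(x)\}\le3+U_J^*(x).$$
Also, $\eta(Q)\le1+U_j^*(x)$ whenever $x\in Q\in\mathcal Q_j$. Two applications of the Cauchy inequality now bound the contribution of the atoms by
$$
2\sum_{j\in J}\sum_{Q\in\mathcal Q_j}\gamma_{j,Q}\sum_{x\in\eta\cap Q,\ n(x)\ge j}|a_x|
\le2\,\Gamma_J^{1/2}\Big(\sum_{x\in\eta}a_x^2\big(3+2U_J^*(x)\big)\Big)^{1/2}. \tag{11}
$$

We split the pairs of points according to which one comes first:
$$
\sum_{x\in\eta}a_x^2U_J^*(x)=\sum_{x\in\eta}a_x^2U_J(x)+\sum_{y\in\eta}T(y),\qquad T(y)=\sum_{x\in\eta^y}a_x^2\sum_{j\in J}\kappa_j(y-x).
$$
The function $T$ is predictable, and $T\le U_J$ because $|a|\le1$. By (1), (4) and (6),
$$
\mathbf E_f\sum_{y\in\eta}T(y)=\mathbf E_f\int\lambda T\,dy\le11\,\mathbf E_f\int T\,dy+W_J\le CH+W_J .
$$
We now take expectations in (10) and (11), using (6) and the bound $\mathbf E(\Gamma_JY)^{1/2}\le(I_J\,\mathbf E_fY)^{1/2}$ for $Y\ge0$. Then (9) becomes
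$$
W_J\le C2^{-kd}H+C\sqrt{I_J(H+W_J)}\le C2^{-kd}H+\tfrac18(H+W_J)+C'I_J .
$$
It remains to choose $k$ so that $C2^{-kd}\le1/8$. ∎

## 3 The Poincaré and log-Sobolev inequalities in a half-space

**Theorem 1.** *Let $d\ge1$, $s\ge0$, and $s>d/2-1$.*

(i) *There is $C=C(d,s)$ such that $\operatorname{Var}F\le C\,\mathbf E|DF|_s^2$ for all $F\in\mathcal S(X)$.*

(ii) *If $s\le d/2$, there is $C=C(d)$ such that*
$$\operatorname{Ent}F^2\le C\,\mathbf E|DF|_s^2\qquad\text{for all }F\in\mathcal S(X).$$

(iii) *If $s>d/2$, the inequality in* (ii) *fails for every constant $C$.*

*Proof.* Let $f$ be as in Section 1.1. We use the elementary bounds
$$
\vartheta(u)\le\Phi(u)\le(u-1)^2,\qquad\Phi(u)\le C(1+\log_+u)\,\vartheta(u). \tag{12}
$$

A probability density $e^{-\psi}$ on an open convex set, with $\nabla^2\psi\ge c\,\mathrm{Id}$ and $c>0$, satisfies $\operatorname{Ent}g\le(2c)^{-1}\int|\nabla g|^2g^{-1}e^{-\psi}$ for positive $C^1$ functions $g$. This is the Bakry–Émery criterion; see [3]. It applies to $\varphi$ and gives
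$$
P_j\Phi(\lambda)\le C\ell_j^2\,P_j\big(|\nabla'\lambda|^2/\lambda\big)+\Phi(P_j\lambda). \tag{13}
$$
For $d=1$, (13) is trivial.

For fixed $x_1$, the function $\rho$ is $1$-Lipschitz in $x'$. Hence, for $G\ge0$ and $\alpha<\beta\le\infty$,
$$
\int_{\alpha<\rho\le\beta}G\le\int_{\alpha-\ell_j<\rho\le\beta+\ell_j}P_jG,\qquad
\int_{\alpha<\rho\le\beta}P_jG\le\int_{\alpha-\ell_j<\rho\le\beta+\ell_j}G. \tag{14}
$$
Combining (13), (14) and Proposition 1, we get
$$
\mathbf E_f\int_{3\ell_j<\rho\le\beta}\Phi(\lambda)\,dx\le CI_j+\mathbf E_f\int_{2\ell_j<\rho\le\beta+\ell_j}\Phi(P_j\lambda)\,dx. \tag{15}
$$

(i) Take $k$ from Proposition 2, and apply (15) with $j=k+4$ and $\beta=\infty$. Since $k$ depends only on $d$, (12) and Proposition 1 give
$$
\mathbf E_f\int_{\rho>3\ell_{k+4}}\Phi(\lambda)\,dx\le CI_{k+4}. \tag{16}
$$
On the complementary set we have $\rho\le\ell_k/4$, so $U_k\ge1$. Thus
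$$H\le CI_{k+4}+W_{\{k\}}\le CI_{k+4}+\tfrac12H+CI_k .$$
By Lemma 2,
$$
H\le C(I_k+I_{k+4})\le C_{d,s}\,\mathbf E\frac{|Df|_s^2}{f}. \tag{17}
$$
Now take $f=1+\varepsilon(F-\mathbf EF)$, with $\varepsilon>0$ so small that $1/2\le f\le3/2$. Then $m_0\le3/2$ and $\lambda\le3$, so (2) gives $\operatorname{Var}f\le18H$. Together with (17), this proves (i).

(ii) For every $j\ge1$,
$$\Phi(u)\le4\ell_j^d(u-1)^2+Cj\,\vartheta(u).$$
For $u\le\ell_j^{-2d}$ this follows from (12). For larger $u$ we have $\Phi(u)\le u^{3/2}\le\ell_j^du^2\le4\ell_j^d(u-1)^2$.

We insert this bound in (15), with $j>k+4$ and $\beta=6\ell_j$. The quadratic term is controlled by Proposition 1. For the other term we use Jensen's inequality $\vartheta(P_j\lambda)\le P_j\vartheta(\lambda)$ and (14). This gives
$$
\mathbf E_f\int_{3\ell_j<\rho\le6\ell_j}\Phi(\lambda)\,dx\le CI_j+Cj\,\mathbf E_f\int_{\ell_j<\rho\le8\ell_j}\vartheta(\lambda)\,dx. \tag{18}
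$$
Let $J=\{k,k+1,\dots\}$. If $\rho(x)\le8\ell_j$, then $U_i(x)\ge1$ for $k\le i\le j-5$, and so $j\le k+4+U_J(x)$. Each $x$ belongs to at most three of the sets $\{\ell_j<\rho\le8\ell_j\}$.

The domains on the left-hand sides of (16) and (18) partition $\mathbb R^d$. Adding these inequalities and using (2), Proposition 2, (17) and Lemma 2, we obtain
$$
\operatorname{Ent}f\le C(I_J+H+W_J)\le CI_J\le C\,\mathbf E\frac{|Df|_{d/2}^2}{f}.
$$
Take $f=(F^2+\varepsilon)/(\mathbf EF^2+\varepsilon)$ and let $\varepsilon\to0$. This gives $\operatorname{Ent}F^2\le C\,\mathbf E|DF|^2_{d/2}$. Since $|DF|_{d/2}\le|DF|_s$ for $s\le d/2$, (ii) follows.

(iii) In this part the constants may depend on $s$ and on the fixed functions chosen below, but not on $r\in(0,1)$. Fix a closed ball $S\subset X$. Since $s>d/2$, the Sobolev embedding gives, for the fields in the definition of $|DF|_s$,
$$\sup_S|v|+\sup_S|\nabla v|\le C\|v\|_s. \tag{19}$$
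Choose smooth functions $u,\chi,h$ with values in $[0,1]$ such that:

* $u$ is supported in $S$ and equals $1$ on a smaller ball $S_0$;
* $\chi$ is supported in the unit ball and equals $1$ on $\{|z|\le1/2\}$;
* $h(0)=0$, and $h=1$ on $[1,\infty)$.

Summing over ordered pairs of different points of $\eta$, put
$$F_r=h\Big(\sum_{x\ne y}u(x)u(y)\chi\Big(\frac{x-y}r\Big)\Big)\in\mathcal S(X).$$
Let $N_r$ count such pairs in $S$ with $|x-y|\le r$. Let $N_r'$ count such pairs in $S_0$ with $|x-y|\le r/2$. The iterated Mecke formula gives $\mathbf EN_r^2\le Cr^d$ and $\mathbf EN_r'\ge cr^d$ with $c>0$.

By (19), $|v(x)-v(y)|\le Cr\|v\|_s$ for every pair counted in $N_r$. Hence $|DF_r|_s\le CN_r$, and
$$\mathbf E|DF_r|_s^2\le Cr^d.$$
On the other hand, $\mathbf P(F_r\ne0)\le\mathbf EN_r^2\le Cr^d$, while
$$\mathbf EF_r^2\ge\mathbf P(N_r'>0)\ge(\mathbf EN_r')^2/\mathbf EN_r^2\ge cr^d.$$
For small $r$, Jensen's inequality gives
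$$\operatorname{Ent}F_r^2\ge\mathbf EF_r^2\,\log\frac1{\mathbf P(F_r\ne0)}\ge cr^d\log\frac1{Cr^d}.$$
Letting $r\to0$ proves (iii). ∎

## 4 A consequence: a log-Sobolev inequality with a Coulomb kernel on $\mathbb R^d$

For $d\ge3$ the half-space can be removed, and the Dirichlet form becomes explicit. For $s>d/2-1$, put
$$
K_s(x)=(2\pi)^{-d}\int\frac{e^{ix\cdot\xi}\,d\xi}{|\xi|^2(1+|\xi|^2)^s},\qquad
\mathcal E_s(F)=\mathbf E\sum_{x,y\in\eta}K_s(x-y)\,\nabla_xF\cdot\nabla_yF .
$$
The integral converges absolutely, and the sum includes the terms with $x=y$.

**Theorem 2.** *Let $d\ge3$ and $s>d/2-1$. Then $\operatorname{Var}F\le C(d,s)\,\mathcal E_s(F)$ for all $F\in\mathcal S(\mathbb R^d)$. The inequality $\operatorname{Ent}F^2\le C\,\mathcal E_s(F)$ holds on $\mathcal S(\mathbb R^d)$ with some constant $C$ if and only if $s\le d/2$.*

*Proof.* By the Cauchy inequality in the Fourier variable,
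$$
\sum_{x,y\in\eta}K_s(x-y)\nabla_xF\cdot\nabla_yF=\sup\big\{(\partial_vF)^2:\ \hat v\in L_1,\ \|v\|_s\le1\big\}. \tag{20}
$$
The supremum is attained at a multiple of $\sum_yK_s(\cdot-y)\nabla_yF$.

Since $|\xi|^{-2}(1+|\xi|^2)^{-s}$ is integrable, every field with $\|v\|_s<\infty$ is the sum of a constant and a field with integrable Fourier transform. The latter tends to zero at infinity, so the constant is zero if $v$ vanishes on a half-space. Thus $\mathbf E|DF|_s^2\le\mathcal E_s(F)$ for $F\in\mathcal S(X)$.

Every $F\in\mathcal S(\mathbb R^d)$ has a translate in $\mathcal S(X)$, and the variance, the entropy and $\mathcal E_s$ are translation invariant. The two inequalities therefore follow from Theorem 1(i) and (ii).

If $s>d/2$, all the fields in (20) satisfy (19). The functionals $F_r$ from the proof of Theorem 1(iii) then satisfy $\mathcal E_s(F_r)\le Cr^d$, so the log-Sobolev inequality fails. ∎

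**Example.** For $d=3$ and $s=1$, we have $K_1(x)=(1-e^{-|x|})/(4\pi|x|)$. Hence the unit-intensity Poisson process in $\mathbb R^3$ satisfies, with an absolute constant $C$,
$$
\operatorname{Ent}F^2\le C\,\mathbf E\sum_{x,y\in\eta}\frac{1-e^{-|x-y|}}{|x-y|}\;\nabla_xF\cdot\nabla_yF,\qquad F\in\mathcal S(\mathbb R^3),
$$
where the fraction equals $1$ for $x=y$. The diagonal terms alone form the intrinsic Dirichlet form of [1], which has no spectral gap.

The Coulomb singularity at $\xi=0$ cannot be weakened. Suppose that the Poincaré inequality of Theorem 2 holds with an even kernel $K$ such that $\hat K\ge0$ is integrable. Applying it to smooth truncations of $\sum_{x\in\eta}u(x)$, with $u\in C_c^\infty(\mathbb R^d)$, gives
$$\int|\hat u|^2d\xi\le C\int|\xi|^2\big(\hat K(\xi)+K(0)\big)|\hat u|^2d\xi .$$
If $\hat K(\xi)=o(|\xi|^{-2})$ as $\xi\to0$, this fails for $u=u_0(\cdot/R)$ with $u_0\ne0$ and $R$ large.
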